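# On the completeness of cut–set inequalities for capacitated network design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk showed that cut–set inequalities completely describe the directed cut–set polyhedron with one commodity and one facility type. We determine all capacities and supplies, with any number of commodities and facility types, for which this remains true on every cut. With a single capacity $c$, it does if and only if at most two among the supplies and their total are not multiples of $c$, or all supplies are multiples of $c/2$. Separation is then a minimum cut or a minimum odd cut problem, whereas optimization is $\mathcal{NP}$–hard if two is replaced by three or $c/2$ by $c/3$. For several facility types we give the corresponding necessary and sufficient divisibility conditions. We also give a complete linear description of the single commodity – single facility cut–set polyhedron with bidirected and undirected links, for which cut–set inequalities are known to be insufficient.

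**Key words.** network design – multicommodity flows – convex hull – separation

## 1. Introduction

In capacitated network design, capacity is bought in whole facilities on the arcs of a network, so that given commodities can be routed at least total cost. Shrinking each side of a cut to one vertex leaves a bundle of parallel arcs. The convex hull of the solutions of this relaxation is the *cut–set polyhedron*, a principal source of cutting planes for the problem.

Atamtürk [2, Theorem 2] proved that, for one commodity and one facility type, this polyhedron is described by the original constraints and the cut–set inequalities. He extended the inequalities, but not the description, to several commodities and arbitrary facility capacities. Here we find exactly how far the description extends.

### Earlier work

Cut–set inequalities were developed by Magnanti and Mirchandani [11], Bienstock and Günlük [4], Chopra et al. [5] and Atamtürk [2]; see [3] for a survey.

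Complete descriptions are known for several related single commodity sets. Padberg et al. [15] and Wolsey and Yaman [20] treat binary variables and a constant capacity, the latter with both inflow and outflow arcs. Agra and Constantino [1] treat constant lower and upper bounds. For many commodities on a single arc, descriptions are given by Magnanti et al. [12] for one facility type and by Wolsey and Yaman [19] for divisible capacities.

For many commodities on a whole cut, optimization is $\mathcal{NP}$–hard in general [2], and the complexity of separating cut–set inequalities is posed as a question in [2,3]. For bidirected and undirected links, Raack et al. [16] show that cut–set inequalities are insufficient even with one commodity and one facility type, and they give an additional class of facets.

### Contributions & outline

In Sect. 2 we state the main result, Theorem 1. It lists the capacities and supplies for which the inequalities of [2] describe the multicommodity – multifacility polyhedron of every cut. The list contains Theorem 2 of [2], and it contains families with arbitrarily many commodities and facility types.

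In Sect. 3 we prove the description and give polynomial separation algorithms for these families. In Sect. 4 we show that for all other data the description fails on every cut with at least six arcs in each direction; smaller cuts are not classified. We also show that two minimal relaxations of our condition on the supplies lead to $\mathcal{NP}$–hard problems. In Sect. 5 we complete the single commodity – single facility description for the bidirected and undirected models of [16].

Several ideas are borrowed. Routing the fractional part of a supply along a path comes from [5]. Writing continuous variables as weighted sums of integer variables to obtain a totally unimodular system is in the spirit of Conforti et al. [6]. The half–integral case rests on the matching theorem of Edmonds and Johnson [7]. Proposition 2 and Lemma 1 use Gomory's device of relaxing equations to congruences [10].

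## 2. Multicommodity – multifacility problems

Let $A=A^+\cup A^-$ be the outflow and inflow arcs of a cut. Put $\sigma_a=1$ on $A^+$ and $\sigma_a=-1$ on $A^-$. Commodity $k\in K$ has a rational supply $b^k$ of either sign. The facility types $t\in T$ have distinct positive rational capacities $c^t$, the largest being $c=c^m$. The constraints are

$$f^k(A^+)-f^k(A^-)=b^k,\quad k\in K, \tag{1}$$

$$\sum_{k\in K}f^k_a\le\sum_{t\in T}c^tx^t_a,\qquad f_a\ge0,\quad x_a\ge 0,\quad a\in A, \tag{2}$$

where $v(S)=\sum_{a\in S}v_a$. A solution of (1)–(2) is *feasible* if $x$ is integral, and $\mathcal F_{MM}$ is the convex hull of the feasible points. If (1)–(2) has a solution, then $\mathcal F_{MM}$ is a nonempty polyhedron with the same recession cone as (1)–(2) [13].

We treat unused capacity as one more commodity. Let

$$N=K\cup\{0\},\qquad f^0_a=\sum_{t\in T}c^tx_a^t-\sum_{k\in K}f_a^k,\qquad b^0=-\sum_{k\in K}b^k .$$

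For $Q\subseteq N$, write $f^Q=\sum_{k\in Q}f^k$ and $b^Q=\sum_{k\in Q}b^k$. We say that $u$ *divides* $v$ if $v/u\in\mathbb Z$, and we write $\langle v\rangle=v-\lfloor v\rfloor$. Supplies, capacities and flows may be scaled by a common positive factor without affecting any statement below.

Fix $s\in T$ and $Q\subseteq K$. Let $r=b^Q-\lfloor b^Q/c^s\rfloor c^s$ and $\eta=\lceil b^Q/c^s\rceil$. With $j=\lfloor u/c^s\rfloor$, let

$$\phi^+(u)=\min\{u-j(c^s-r),(j+1)r\},\qquad \phi^-(u)=\min\{u-jr,(j+1)(c^s-r)\}.$$

For $S^+\subseteq A^+$ and $S^-\subseteq A^-$, the *cut–set inequality* of [2] is

$$\sum_{t\in T}\phi^+(c^t)x^t(S^+)+f^Q(A^+\setminus S^+)+\sum_{t\in T}\phi^-(c^t)x^t(S^-)-f^Q(S^-)\ge r\eta. \tag{3}$$

Let $\mathcal P$ be the polyhedron given by (1), (2) and all inequalities (3).

We use a symmetric form of (3). Suppose $r>0$, and put $\rho_a=r$ on $A^+$ and $\rho_a=c^s-r$ on $A^-$. For $0<\rho<c^s$, let $\psi_\rho$ be the function of period $c^s$ that equals $\min\{u/\rho,\,(c^s-u)/(c^s-\rho)\}$ on $[0,c^s]$. This is the subadditive function of the Gomory mixed–integer cut. Define

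$$y_a(s,Q)=\min\Big\{\frac{f_a^Q}{\rho_a},\ \ \frac{f_a^{N\setminus Q}}{c^s-\rho_a}+\sum_{t\in T}\psi_{\rho_a}(c^t)x_a^t\Big\}. \tag{4}$$

**Proposition 1.** *If $r=0$, then* (3) *follows from* (2). *If $r>0$, then, given* (1), *the inequalities* (3) *for all $S^+,S^-$ are together equivalent to*

$$\sum_{a\in A}y_a(s,Q)\ge1. \tag{5}$$

*Moreover, $\mathcal F_{MM}\subseteq\mathcal P$.*

*Proof.* If $r=0$, then $\phi^+(u)=0$ and $\phi^-(u)=u$, which gives the first claim. Otherwise scale so that $c^s=1$. Then

$$\phi^+(u)=ru+r(1-r)\psi_r(u),\qquad \phi^-(u)=(1-r)u+r(1-r)\psi_{1-r}(u).$$

Subtract from (3) $r$ times the sum of the equations (1) over $Q$, and divide by $r(1-r)$. The right–hand side becomes $1$. Each arc of $S^+\cup S^-$ contributes the second expression in (4), and every other arc contributes the first.

At a feasible point, subadditivity shows that both expressions are at least $\psi_{\rho_a}(f_a^Q)=\psi_r(\sigma_af_a^Q)$. These values sum to at least $\psi_r(b^Q)=1$. □

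Inequality (5) is unchanged if we exchange $A^+$ with $A^-$ and negate $b$.

Call $b$ *simple* if at most two of the numbers $b^k$, $k\in N$, are not multiples of $c$, or if all of them are multiples of $c/2$.

**Theorem 1.** *Consider the following conditions.*

- (I) *Every capacity divides every supply.*
- (II) *The vector $b$ is simple, and every capacity below $c$ divides $c$ and every supply.*
- (III) *There is one commodity, every capacity $u<c$ divides its supply, and for each such $u$ either $u$ or $c-u$ divides $c$.*

*If one of them holds, then $\mathcal F_{MM}=\mathcal P$ for every cut. If none holds, then $\mathcal F_{MM}\ne\mathcal P$ for every cut with $|A^+|,|A^-|\ge6$.*

**Corollary 1.** *With one facility type and any number of commodities,* (1)–(3) *describe the cut–set polyhedron of every cut if and only if $b$ is simple.*

With one commodity we have $|N|=2$, so $b$ is always simple. This case of Corollary 1 is Theorem 2 of [2].

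*Example 1.* For capacities $1,3,12$, the description holds for any number of commodities whose supplies are multiples of $6$. For capacities $1,2,3,4$, it holds for one commodity with supply $6$. It fails on large cuts once a second commodity with supply $12$ is added.

## 3. Problems described by cut–set inequalities

We begin with condition (II), under which bounds on the largest facility may be added. We need the following result of Edmonds and Johnson [7]; see also [18, Chap. 36].

Let $M$ be an integer matrix in which the absolute values in each column sum to at most $2$. Let $\beta,\lambda,\mu$ be integer vectors, where entries of $\mu$ may be $+\infty$. For a set $U$ of rows, let $\delta(U)$ be the set of columns whose sum over $U$ is odd. Then the integer hull of $\{\xi: M\xi=\beta,\ \lambda\le\xi\le\mu\}$ is obtained by adding

$$\sum_{j\in\delta(U)\setminus F}(\xi_j-\lambda_j)+\sum_{j\in F}(\mu_j-\xi_j)\ge1 \tag{6}$$

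for all $U$ and $F\subseteq\delta(U)$ such that $\beta(U)+\lambda(\delta(U)\setminus F)+\mu(F)$ is finite and odd.

**Theorem 2.** *Suppose* (II) *holds, and impose any integer lower and upper bounds, or none, on the variables $x_a^m$. Every point of $\mathcal P$ within these bounds is a convex combination of feasible points within the bounds.*

*Proof.* Scale so that $c=1$. Build a digraph $H$ on the vertex set $N\cup A$, with a value on each arc. For $a\in A^+$, include

- an arc $(k,a)$ of value $f_a^k$ for each $k\in N$;
- an arc $(a,0)$ of value $c^tx_a^t$ for each $t\ne m$.

For $a\in A^-$, include the same arcs reversed. Let $w$ be the vector of values, let $X=x^m$, and let $\partial w(v)$ be the outflow minus the inflow at $v$. Then (1)–(2) is equivalent to

$$\partial w(k)=b^k\ \ (k\in K),\qquad \partial w(a)+\sigma_aX_a=0\ \ (a\in A),\qquad w,X\ge0. \tag{7}$$

For $U\subseteq N\cup A$, let $\delta^+(U)$ and $\delta^-(U)$ be the arcs of $H$ leaving and entering $U$. We claim that, whenever $r=\langle b^{U\cap N}\rangle>0$, every point of $\mathcal P$ satisfies

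$$\frac{w(\delta^+(U))}{r}+\frac{w(\delta^-(U))}{1-r}\ge1. \tag{8}$$

Complementing $U$ does not change (8), so assume $0\notin U$ and put $Q=U\cap K$. Each $c^t$ with $t\neq m$ divides $r$ and $1-r$. Hence $c^t\le\rho_a$ and $\psi_{\rho_a}(c^t)=c^t/\rho_a$. The arcs of $H$ incident with $a$ therefore contribute to (8) the first expression in (4) if $a\notin U$, and the second if $a\in U$. So (8) follows from (5) with $s=m$.

Now fix a point of $\mathcal P$ within the bounds.

(i) *At most two of the numbers $b^k$, $k\in N$, are fractional.* Since $b^N=0$, there are two such numbers or none. Suppose they are $b^p$ and $b^q$, and let $r=\langle b^p\rangle$. Every set $U$ containing $p$ but not $q$ satisfies (8) with this same $r$. By the max–flow min–cut theorem, there is a vector $z$ on the arcs of $H$ with

$$\partial z=\chi,\qquad -\frac{w}{1-r}\le z\le \frac wr,$$

where $\chi$ is $1$ at $p$, $-1$ at $q$ and $0$ elsewhere. If no number is fractional, take $r=0$, $z=0$ and $\chi=0$.

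Put $g=w-rz$ and $g'=w+(1-r)z$. Then $w=(1-r)g+rg'$, and

$$\begin{aligned}
\partial g(k)&=b^k-r\chi_k, & \partial g'(k)&=b^k+(1-r)\chi_k && (k\in K),\\
\partial g(a)+\sigma_aX_a&=0, & \partial g'(a)+\sigma_aX_a&=0 && (a\in A),\\
g,\ g',\ X&\ge0 .
\end{aligned} \tag{9}$$

The right–hand sides are integers. After the equations for $g'$ are negated, each column has at most one $+1$, at most one $-1$, and no other nonzero entry. Thus the matrix is totally unimodular, and $(g,g',X)$ is a convex combination of integer solutions of (9) that respect the bounds on $X$.

The linear map $(g,g',X)\mapsto((1-r)g+rg',X)$ sends each of these to a solution of (7) with $X$ integral and with arc values in $\mathbb Z+r\mathbb Z$. Every capacity below $1$ divides these values, because it divides $1$ and $r$. Hence all $x_a^t$ are integral.

(ii) *All $b^k$ are multiples of $1/2$, and some are fractional.* Double the equations (7) and regard them as a system in $(2w,X)$, with rows $K\cup A$. A column of $2w$ has at most two nonzero entries, each $\pm1$. A column of $X$ has the single entry $\pm2$. So the theorem of Edmonds and Johnson applies.

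No column of $X$ belongs to any $\delta(U)$, and the other variables have bounds $0$ and $+\infty$. Thus (6) reduces to

$$2w(\delta^+(U))+2w(\delta^-(U))\ge1\quad\text{whenever } 2b^{U\cap K}\text{ is odd}.$$

These inequalities are (8) with $r=1/2$. The point is therefore a convex combination of solutions of (7), within the bounds, with $2w$ and $X$ integral. Every capacity below $1$ divides $1$ and an odd multiple of $1/2$, so it divides $1/2$. Again all $x^t_a$ are integral. □

**Proposition 2.** *If* (I) *or* (III) *holds, then $\mathcal F_{MM}=\mathcal P$.*

*Proof.* We may assume that (1)–(2) has a solution. Since the recession cones agree, it suffices to show that each linear objective bounded below on (1)–(2) has the same minimum over $\mathcal P$ and over $\mathcal F_{MM}$.

Assume (I). In the linear program over (1)–(2), capacity on each arc can be bought in a type of least unit price. The problem then separates by commodity, and each commodity has an optimal routing that sends $|b^k|$ along a single arc. Every capacity divides the resulting arc loads, so some optimal solution is feasible.

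Assume (III), and scale so that $c=1$. Write $b$ for the supply. If $b$ is an integer, then (I) holds. Otherwise we may assume by symmetry that $b>0$; let $r=\langle b\rangle$. Each capacity $u<1$ equals $1/n$ or $1-1/n$ for an integer $n\ge2$. Since $u$ divides $b$, the number $r$ is a multiple of $1/n$.

By linear programming duality, we may subtract a multiple of (1) from the objective so that the cost $\ell_a(x_a,f_a)$ of each arc is nonnegative on its cone (2), and the minimum over (1)–(2) is zero. That cone is generated by single facilities, empty or full. As $b>0$, some full facility on an outflow arc has cost zero.

Let $\gamma$ be the minimum over $\mathcal F_{MM}$. If that facility has capacity $u<1$, then $b/u$ copies of it show that $\gamma=0$, and we are done. So assume its capacity is $1$. Then any nonnegative integer amount can be sent outward at no cost.

By (5), it suffices to prove that $\ell_a\ge\gamma\,y_a(m,K)$ on the cone of each arc $a$. Write $\rho=\rho_a$. On an arc using only type $t$, the two expressions in (4) agree at the flow $\min\{\rho,c^t\}x_a^t$. The first is smaller below this value, and the second is smaller above it. Any flow $f_a$ can be split among the types, within their capacities, so that every part is at most its critical value or every part is at least its critical value. Both $\ell_a$ and $y_a$ are additive over such a split. By homogeneity and piecewise linearity, it is therefore enough to check one facility of capacity $u$ carrying $0$, $\min\{\rho,u\}$ or $u$.

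- If the flow is $0$, or the flow is $u=1$, then $y_a=0\le\ell_a$.
- If the flow is $\rho\le u$, then $y_a=1$. The remaining supply $b-\sigma_a\rho$ is a nonnegative integer, so $\ell_a\ge\gamma$.
- If the flow is $u<1$, then $y_a=\psi_\rho(u)=1/j$. Here $j=n\rho$ if $u=1/n$, and $j=n(1-\rho)$ if $u=1-1/n$. In both cases $j$ is an integer, $0<j<n$, and $ju\equiv\rho\pmod 1$. Hence $b-\sigma_aju$ is an integer, and it is positive if $a\in A^-$. If $a\in A^+$, the positive integer $b/u$ is congruent to $j$ modulo $n$, so $b\ge ju$. Thus $j$ such facilities extend at no cost to a feasible point, and $j\ell_a\ge\gamma$. □

This proves the first half of Theorem 1.

*Remark 1. Extended formulations.* In case (i) of Theorem 2, system (9) is an extended formulation of $\mathcal F_{MM}$ of size $O(|A|(|K|+|T|))$. Case (ii) has no polynomial analogue in general. Take one facility type, an even number of commodities with supply $c/2$, and one outflow arc for each pair of commodities. On the face where each arc has no slack and carries only its own pair, $x$ ranges over the perfect matching polytope of the complete graph on $K$. By Rothvoss [17], every linear extended formulation has size $2^{\Omega(|K|)}$.

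### Separation

Under any of (I)–(III), the inequalities (3) with $s\ne m$ have $r=0$ and are redundant. Under (I) so are those with $s=m$, and under (III) one simply evaluates (5).

Under (II), the remaining inequalities are (8). In case (i), they are separated by one minimum $p$–$q$ cut computation in $H$, with forward capacities $w/r$ and backward capacities $w/(1-r)$. In case (ii), we need a cut of minimum weight with an odd number of fractional $b^k$, $k\in N$, on each side. The algorithm of Padberg and Rao [14] finds one. Thus, for these data, $Q$, $S^+$ and $S^-$ are found simultaneously in polynomial time.

## 4. Problems that require other inequalities

Suppose that none of (I)–(III) holds and that $|A^+|,|A^-|\ge6$. Let $c^s$ be the smallest capacity that fails to divide some supply, and scale so that $c^s=1$. Let commodity $1$ have a fractional supply, and put $r=\langle b^1\rangle$. Congruences are modulo $1$.

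We repeatedly use the following observation. A variable or slack that vanishes at a convex combination of solutions of (2) vanishes at every point used in the combination.

**Lemma 1.** *Let $N_0,\dots,N_l$ partition $N$, with $l\le2$ and $0\in N_0$. Let $B$ be a set of at most three arcs with a common sign $\sigma$. Suppose that a point $(x_a,f_a)_{a\in B}$ satisfies* (2) *and the following conditions.*

- (a) *$\sum_{a\in B}y_a(s,Q)\ge1$ for every union $Q$ of sets among $N_1,\dots,N_l$ with $b^Q\notin\mathbb Z$.*
- (b) *It is not a convex combination of solutions of* (2) *on $B$ with $x$ integral and $f^{N_i}(B)\equiv\sigma b^{N_i}$ for $1\le i\le l$.*

*Then $\mathcal P\ne\mathcal F_{MM}$.*

*Proof.* For each class $N_i$, reserve its own outflow arc and inflow arc outside $B$. On these two arcs let $f^k\ge L$ for $k\in N_i$ and $f^k=0$ for $k\in N\setminus N_i$, where $L$ is large. Choose the differences between the two arcs so that (1) holds. Install only type $s$ on the reserved arcs, with $x_a^s=f_a^N$. Set all variables of the other arcs outside $B$ to zero.

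We check (5) for a type $t$ and a set $Q$ such that $c^t$ does not divide $b^Q$. All its terms are nonnegative. If $Q$ meets a class without containing it, then $f_a^Q,f_a^{N\setminus Q}\ge L$ on an arc reserved for that class, and (5) holds for large $L$.

Otherwise $Q$ is a nonempty union of classes other than $N_0$. For $t=s$, use (a). For $t\ne s$, the choice of $s$ gives $c^t>1$, so $x_a^s$ has a positive coefficient in the second expression of $y_a(t,Q)$. On an arc reserved for a class in $Q$ we have $f_a^Q,x_a^s\ge L$, and again (5) holds. So the extended point lies in $\mathcal P$.

Suppose it is a convex combination of feasible points. At each of them and for each $i\geq1$, the commodities of $N_i$ use only $B$ and their two reserved arcs. On a reserved arc their total flow is the integer $x_a^s$. So (1) gives $f^{N_i}(B)\equiv\sigma b^{N_i}$, contrary to (b). □

*Proof of the second half of Theorem 1.* We apply Lemma 1 in four exhaustive cases. Variables that are not mentioned are zero, and $N_0$ consists of the elements not placed in another class.

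(i) *$c>1$.* Let $N_1=\{1\}$. Take one outflow arc with $x^m=1/c$, $f^1=r$ and $f^0=1-r$. Then $y_a(s,N_1)=1$. Every point of a combination as in (b) carries a positive flow, so it has $x^m\ge1>1/c$. Hence (b) holds.

In the remaining cases $c=c^s=1$, and every smaller capacity divides every supply.

(ii) *$b$ is not simple.* At least three of the numbers $b^k$, $k\in N$, are fractional. If every two fractional ones had an integer sum, each would be congruent to $1/2$, and $b$ would be simple. So two of them have a fractional sum. These two elements and the rest of $N$ form three classes with fractional supplies. Label them $N_0,N_1,N_2$ with $0\in N_0$.

Choose $\sigma$ so that the numbers $\alpha_i=\langle\sigma b^{N_i}\rangle$ sum to $2$. This is possible because their sum is $1$ or $2$, and changing the sign replaces each $\alpha_i$ by $1-\alpha_i$. With indices modulo $3$, we have $0<1-\alpha_{i-1}<\alpha_i$. The map $\xi\mapsto(1-(1-\alpha_{i-1})\xi_{i-1}/\alpha_i)_i$ is therefore a contraction of $[0,1]^3$. Its fixed point satisfies

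$$\alpha_i\xi_i+(1-\alpha_{i-1})\xi_{i-1}=\alpha_i,\qquad i=0,1,2.$$

Pick $k_i\in N_i$ with $k_0=0$. Take three arcs $a_0,a_1,a_2$ of sign $\sigma$, and on $a_i$ put

$$x^s=\xi_i,\qquad f^{k_i}=\alpha_i\xi_i,\qquad f^{k_{i+1}}=(1-\alpha_i)\xi_i .$$

Then $f^{N_i}(B)=\alpha_i$. For $Q=N_1,\ N_2,\ N_1\cup N_2$ and $i=1,2,0$ respectively,

$$y_a(s,Q)=\min\Big\{\frac{f_a^{N_i}}{\alpha_i},\ \frac{x_a^s-f_a^{N_i}}{1-\alpha_i}\Big\}=\frac{f_a^{N_i}}{\alpha_i},$$

because $f_a^{N_i}\le\alpha_ix_a^s$ on all three arcs. This gives (a).

Consider a point of a combination as in (b). It has $f^{N_i}(B)\equiv\alpha_i$ for $i=1,2$, and also for $i=0$, since $f^N(B)=x^s(B)$ is an integer. So $f^{N_i}(B)\ge\alpha_i$, and equality holds because it holds on average. It follows that $x^s(B)=2$ and, by integrality, that $f_{a_i}^{N_i}\le\alpha_ix_{a_i}^s$. This too is an equality, because it is one on average; hence $x_{a_i}^s\le1$. So two arcs, say $a_{i-1}$ and $a_i$, have one facility each. They carry $(1-\alpha_{i-1})+\alpha_i>\alpha_i$ units of $N_i$, a contradiction.

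(iii) *For some capacity $u=c^t<1$, neither $u$ nor $1-u$ divides $1$.* Consider

$$\xi=\frac1{\psi_\rho(u)}=\max\Big\{\frac\rho u,\frac{1-\rho}{1-u}\Big\}\qquad\text{for }\rho\in\{r,1-r\}.$$

We claim that one of these two values is not an integer. As a pair, they are unchanged when $u$ is replaced by $v=\min\{u,1-u\}$. If some $\rho$ is less than $v$, then one value is $(1-\rho)/(1-v)$, which lies strictly between $1$ and $2$. Otherwise the values are $r/v$ and $(1-r)/v$, and their sum $1/v$ is not an integer.

Let $N_1=\{1\}$. Take one arc $a$, directed so that $\rho=\rho_a$ makes $\xi$ nonintegral. Put $x^t=\xi$ and $f^1=u\xi$. Then $y_a(s,N_1)=1$. A point of a combination as in (b) has an integer $x^t$ with $ux^t\equiv\rho$. Subadditivity gives $x^t\psi_\rho(u)\ge1$, so $x^t\ge\lceil\xi\rceil>\xi$. Hence (b) holds.

(iv) *None of the above applies.* Since (II) and (III) fail, there is a second commodity, say $2$, and a capacity $u=c^t=1-1/n$ with $n\ge3$. Since $b$ is simple, $b^2\equiv0$ or $b^2\equiv-b^1$. Let $Q'=\{1,2\}$ in the first case and $Q'=\{2\}$ in the second. With $N_1=\{1\}$ and $N_2=\{2\}$, the sets to be checked in (a) are $N_1$ and $Q'$.

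Choose $\sigma$ so that $\rho=\langle\sigma b^1\rangle\le1/2<u$, and let $\rho'=\langle\sigma b^{Q'}\rangle$. Take two arcs $a,a'$ of sign $\sigma$. On $a$ put $x^t=1$, $f^1=\rho$ and $f^2=u-\rho$. Then

$$y_a(s,N_1)=\min\Big\{1,\ \frac{u-\rho}{1-\rho}+\frac{1-u}{1-\rho}\Big\}=1.$$

Both expressions in $y_a(s,Q')$ are positive, so $\xi=\max\{0,1-y_a(s,Q')\}$ is less than $1$. On $a'$ put $x^s=\xi$, $f^2=\rho'\xi$ and $f^0=(1-\rho')\xi$. Then $y_{a'}(s,Q')=\xi$, and (a) holds.

At a point of a combination as in (b), commodity $1$ forces $x_a^t\ge1$, and averaging gives $x_a^t=1$. Hence $f_a^1=\rho$ and $f_a^2=u-\rho$. The pair $(f_a^{Q'},\rho')$ is then $(u,\rho)$ or $(u-\rho,1-\rho)$, so $f_a^{Q'}\not\equiv\rho'$. Therefore $a'$ carries flow, and $x_{a'}^s\ge1>\xi$ at every such point. Hence (b) holds. □

### Complexity

The two parameters in the definition of a simple vector also mark a change in complexity.

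**Proposition 3.** *Let there be one facility type, and let $A^-=\emptyset$. Linear optimization over $\mathcal F_{MM}$ is $\mathcal{NP}$–hard*

- (a) *when exactly three of the numbers $b^k$, $k\in N$, are not multiples of $c$;*
- (b) *when every supply equals $c/3$.*

*Proof.* Both reductions use integer data and nonnegative costs, and ask for a solution of cost at most some integer $L$. For fixed integral $x$, the flows and slacks solve a transportation problem, which has an integral optimum. We may therefore force any flow or slack to zero by giving it the cost $L+1$.

(a) Let $(V,E)$ be a loopless digraph on $n$ vertices with distinct terminals $s_1,t_1,s_2,t_2$, in which no arc enters $s_1$ or $s_2$. Deciding whether it has vertex–disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths is $\mathcal{NP}$–complete [8].

Put $L=4n+1$, $c=L+1$ and $K=V$. Give $s_1$ supply $1$, give $s_2$ supply $2$, and give every other vertex supply $c$. The cut has the following arcs:

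- for $(i,j)\in E$, an arc $a_{ij}$ with no slack, open only to $i$ and $j$;
- for $j\ne s_1,s_2$, an arc $a_j$ with no slack, open only to $j$;
- for $h=1,2$, an exit arc, open only to $t_h$, on which slack is allowed.

Let $\theta_{ij}$ be the flow of commodity $i$ on $a_{ij}$, and let $\theta_h$ be the flow on exit $h$. Minimize $\sum_{(i,j)\in E}\theta_{ij}+(2n+1)\theta_1+\theta_2$.

Given disjoint paths, install one facility and put $\theta=h$ on each arc of path $h$ and on exit $h$. Route every vertex $j$ off the paths on $a_j$. This gives a solution of cost at most $L$.

Conversely, take a solution of cost at most $L$, and regard exit $h$ as leaving $t_h$. Equation (1) for $j\ne s_1,s_2$ reads

$$\theta(\text{out of }j)-\theta(\text{into }j)=c\Big(1-x_{a_j}-\sum_ix_{a_{ij}}\Big).$$

The left side is less than $c$ in absolute value, so both sides vanish. Thus $\theta$ is a flow from $s_1$ and $s_2$ to the exits, and at most one arc of its support enters each vertex.

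Let $R_h$ be the set of vertices reachable from $s_h$ in the support. No support arc in $E$ enters or leaves $R_h$, so $R_1\cap R_2=\emptyset$. Hence each $R_h$ contains exactly one of $t_1,t_2$ and sends $h$ units through its exit. If $t_1\in R_2$, the cost is at least $2(2n+1)>L$. So $t_1\in R_1$ and $t_2\in R_2$, and the paths exist.

(b) We reduce from exact cover by 3–sets [9]. Let $c=3$. Take a commodity of supply $1$ for each element, and for each triple an arc open only to its elements. A solution with $x(A)\le|K|/3$ exists exactly when there is an exact cover. □

## 5. Bidirected and undirected problems

Finally, consider one commodity and one facility type on a set $E$ of two–way links. Link $e$ has $x_e$ facilities, an outward flow $f_e\ge0$ and an inward flow $h_e\ge0$. The constraints are

$$f(E)-h(E)=b,\qquad \begin{cases} f_e,\,h_e\le cx_e & \text{if $e$ is bidirected},\\ f_e+h_e\le cx_e& \text{if $e$ is undirected}.\end{cases} \tag{10}$$

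Both kinds of link may occur in the same cut. Let $\mathcal G$ be the convex hull of the nonnegative solutions with $x$ integral. Directed arcs correspond to the faces $h_e=0$ and $f_e=0$.

Let $r=b-\lfloor b/c\rfloor c$. For $r>0$, define

$$\bar y_e=\min\Big\{x_e,\ \ \min\Big\{\frac{f_e}{r},\frac{cx_e-f_e}{c-r}\Big\}+\min\Big\{\frac{h_e}{c-r},\frac{cx_e-h_e}{r}\Big\}\Big\},$$

and consider the condition

$$\sum_{e\in E}\bar y_e\ge1. \tag{11}$$

This is a system of linear inequalities, one for each choice among five linear expressions on every link. The choices that never use the expression $x_e$ are the cut–set inequalities.

**Theorem 3.** *If $r>0$, then $\mathcal G$ is described completely by nonnegativity,* (10) *and* (11). *If $r=0$, then nonnegativity and* (10) *suffice.*

*Proof.* Scale so that $c=1$.

*Validity.* Take a solution with $x$ integral. If $\bar y_e=x_e\ge1$ for some link, then (11) holds. Otherwise every $\bar y_e$ equals the sum of its two inner minima, since that sum vanishes when $x_e=0$. Then (11) is (5) for the cut with two opposite arcs per link, each having $x_e$ facilities.

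*Sufficiency.* Take a point satisfying the stated constraints. We construct a finitely supported random solution of (10), nonnegative and with $x$ integral, whose mean is this point.

If $r>0$, choose $0\le z_e\le\bar y_e$ with $z(E)=1$. Write $z_e=z_e^1+z_e^2$, where the two parts are nonnegative and bounded by the first and second inner minimum, respectively. If $r=0$, let all these numbers be zero. Omitting the index $e$, the numbers

$$p=f-rz^1,\qquad p'=f+(1-r)z^1,\qquad q=h+rz^2,\qquad q'=h-(1-r)z^2$$

lie in $[0,x]$. Put $g=p-q$ and $g'=p'-q'$, so that $g'-g=z$. We have $|g|\le\min\{p+q,\,2x-p-q\}$, and likewise for $g'$. Consequently

$$\max\{|g|,|z|,|g'|\}\le x,\qquad (1-r)|g|+r|g'|\le\min\{f+h,\ 2x-f-h\}. \tag{12}$$

The matrix with rows $(g_e,z_e,-g_e')$, $e\in E$, has zero row sums and integer column sums. By total unimodularity of bipartite incidence matrices, it is the mean of a random integer matrix with the same sums in which each entry is rounded up or down. Denote the rows of this matrix by $(\hat g_e,\hat z_e,-\hat g_e')$.

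Put $\hat n=(1-r)\hat g+r\hat g'$. Then $\hat n(E)=b$ always, and $\mathbb E\,\hat n=f-h$.

Rounding never reverses a sign, so it preserves the mean absolute value of each entry. For three numbers with sum zero, the largest absolute value is half the sum of the absolute values. By (12), the integer $\max\{|\hat g|,|\hat z|,|\hat g'|\}$ therefore has mean at most $x$. It is also at least $|\hat n|$. Adding a suitable nonnegative random integer gives an integer $\hat x\ge|\hat n|$ with mean $x$.

Let $\hat u=\hat x$ on an undirected link and $\hat u=2\hat x-|\hat n|$ on a bidirected link. Then $|\hat n|\le\hat u$. By (10) and (12),

$$\mathbb E\,|\hat n|\le f+h\le\mathbb E\,\hat u .$$

So on each link some fixed convex combination $\hat v$ of $|\hat n|$ and $\hat u$ has mean $f+h$. Put $\hat f=(\hat v+\hat n)/2$ and $\hat h=(\hat v-\hat n)/2$. The bounds $|\hat n|\le\hat v\le\hat u$ give nonnegativity and the capacity constraints in (10), and $\hat n(E)=b$ gives the balance equation. The mean of $(\hat x,\hat f,\hat h)$ is $(x,f,h)$. □

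### Separation

Selecting the smallest of the five expressions on each link gives a most violated inequality of (11), if there is one. Hence $\mathcal G$ can be separated in $O(|E|)$ time.
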